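# Permutation p-Values for Kernel Tests in Time Sublinear in 1/α

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel two-sample and independence tests are usually calibrated by recomputing the statistic on permuted data, which takes about $1/\alpha$ permutations at level $\alpha$. Cheaper calibrations, such as the one built from the Gram matrix spectrum, need not reproduce a small p-value on a given data set. We show that the cost of reproducing it is sublinear in $1/\alpha$. For any $n\times n$ Gram matrix with integer entries bounded by $W$, a randomized algorithm finds the permutation p-value $p$ to within $\varepsilon\max(p,\alpha)$ in time $\alpha^{-0.791}(nW/\varepsilon)^{O(1)}$. Bounded real kernels are covered after rounding, and the resulting two-sample test has level at most $\alpha$ at every sample size. When the two sample sizes are unrestricted, the infimum of the attainable exponents equals, unconditionally, the exponent of clique detection in graphs. More generally, for sums of bounded integer terms involving $s$ observations each, it equals the exponent of clique detection in $s$-uniform hypergraphs. The polynomial factors are large, so the gain is confined to very small $\alpha$.

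## 1 Introduction

Kernel methods give nonparametric tests on any domain where a positive definite kernel is available. The maximum mean discrepancy (MMD) tests whether two samples share a distribution [10], and the Hilbert–Schmidt independence criterion (HSIC) tests whether paired observations are independent [12]. Both are sums over pairs of observations, as are the energy distance, the distance covariance and the Mantel statistic.

Such tests are often run many times, for example once for each gene or each pair of database fields. The correction for multiplicity then makes the level $\alpha$ of each test small, and calibration can dominate the computation. A Monte Carlo permutation test [9] with $B$ resamples cannot report a p-value below $1/(B+1)$. Sequential stopping [3] saves work on insignificant data, but each rejection still takes order $1/\alpha$ resamples.

Three kinds of remedy have been studied. The first approximates the null distribution. Gretton, Fukumizu, Harchaoui and Sriperumbudur [11] use the eigenvalues of the Gram matrix, and prove that the absolute error vanishes as the sample grows, for a fixed kernel and distribution with sufficient spectral decay. The second changes the test, by altering the statistic or the set of permutations [6, 8, 19]. The third computes the original p-value by exploiting special structure, through generating functions or importance sampling for linear statistics [16, 18]. To our knowledge, no earlier method approximates the p-value to relative accuracy, for every Gram matrix, with an exponent of $1/\alpha$ below one.

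The present work answers the question behind [11] in its worst-case form: how much cheaper than resampling can an accurate calibration be? Up to polynomial factors in the sample size and the precision, and an arbitrarily small loss in the exponent, the cost is $\alpha^{-\kappa_2}$. Here $\kappa_2$ is the exponent of clique detection. It satisfies $\kappa_2\le\omega/3<0.791$, where $\omega$ is the exponent of matrix multiplication. The upper bound assumes nothing about the distribution, the dimension or the spectrum. The matching lower bound uses unequal sample sizes. For equal sizes, we show that computing null tail probabilities with exponent $c$ solves Max-Cut on $N$ vertices in time $2^{cN}N^{O(1)}$.

The algorithm splits the observations into $r$ blocks, resamples each block $M$ times, and searches the $M^r$ recombinations with a clique algorithm. Several ingredients are borrowed. Splitting and listing is Williams' method for Max-Cut [21], where all assignments are listed. Recombining samples is the basis of product-form Monte Carlo [14]. Isolating one solution goes back to [20], and estimating a reciprocal probability by a waiting time appears in [13]. The closest results are reductions from approximate counting to detection for a fixed number of coordinates [5, 7], and an algorithm that beats rejection sampling for 2-CNF formulas [4].

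The new difficulty is that the recombinations are strongly dependent. All the rarity of the tail event may sit in one block, and for permutations the blocks are not independent to begin with. We prove that most points of an arbitrary event admit a split that shares the rarity almost evenly. We then estimate the probability of the event without knowing which split suits which point.

Section 2 defines the problem and the clique exponents. Section 3 gives the estimator and the main theorem. Section 4 applies the theorem to kernel tests. An estimate on the symmetric group is proved in Appendix A.

## 2 Background

Let $z_1,\dots,z_n$ be a pooled sample, $n\ge2$, whose first $m$ points form the first sample. Let $K_{ij}=k(z_i,z_j)$. For a permutation $w$ of $[n]=\{1,\dots,n\}$, put $u_i=1/m$ if $w_i\le m$, and $u_i=-1/(n-m)$ otherwise. The permuted statistic is

$$\mathrm{MMD}_b^2(w)=\sum_{i,j}K_{ij}u_iu_j .$$

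For paired data with Gram matrices $K$ and $L$, and with $H=I-n^{-1}\mathbf 1\mathbf 1^\top$,

$$\mathrm{HSIC}_b(w)=n^{-2}\sum_{i,j}(HKH)_{ij}L_{w_iw_j}.$$

The p-value is the fraction of permutations whose statistic is at least that of the identity. Under the null hypothesis, exchangeability implies that it is at most $t$ with probability at most $t$.

We treat two resampling schemes. In the *permutation scheme*, $\Omega$ is the set of permutations of $[n]$. In the *independent scheme*, $\Omega=[d]^n$, where $2\le d\le n$ is part of the input. The latter includes random signs ($d=2$) and the bootstrap with replacement ($d=n$). In both schemes, $\mu$ is the uniform distribution on $\Omega$.

A *statistic of order $s$* is a function

$$T(w)=\sum_{i_1,\dots,i_s\in[n]}a(i_1,\dots,i_s;\,w_{i_1},\dots,w_{i_s}),\tag{1}$$

given by a table of integers with $|a|\le W$, where $W\ge1$. For integer Gram matrices, MMD and HSIC have order two once denominators are cleared. This enlarges $W$ only polynomially. Given a list $R$ of integers in $[-n^sW,n^sW]$, write

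$$E=\{w:T(w)\in R\},\qquad p=\mu(E).$$

Upper tails are a special case. So are events determined by a fixed number of statistics $T_1,T_2,\dots$, since these can be read off from the single statistic $\sum_i(2n^sW+1)^{i-1}T_i$.

Algorithms run on a random access machine that can draw uniform integers. An algorithm has *exponent* $c\ge0$ if there is a constant $b$ such that, given a problem instance and $\alpha,\varepsilon\in(0,1)$, it runs in time $O(\alpha^{-c}(nW/\varepsilon)^b)$ and returns $\hat p$ with

$$\mathbf P\big(|\hat p-p|\le\varepsilon\max(p,\alpha)\big)\ge 2/3.\tag{2}$$

The median of $O(\log(1/\delta))$ runs has failure probability at most $\delta$. Let $c_s$ be the infimum of the exponents attainable for statistics of order $s$. Plain resampling gives $c_s\le1$.

We next define the comparison problem. Fix $r>s$, and take $r$ disjoint parts of $M$ vertices each. An edge is a set of $s$ vertices from distinct parts. A *clique* is a choice of one vertex from each part, all of whose $s$-subsets are edges. Let $\kappa_s$ be the infimum of those $\gamma$ for which, for some $r>s$ with $\gamma r\ge s$, a bounded-error randomized algorithm detects a clique in time $O(M^{\gamma r})$.

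For $s=1$ the problem takes time $O(M)$, so $\kappa_1=0$. Detecting triangles by matrix multiplication [17] gives $\kappa_2\le\omega/3$, and $\omega<2.372$ [2]. The clique hypothesis [1] asserts that $\kappa_2=\omega/3$. The hyperclique hypothesis [15] asserts that $\kappa_s=1$ for $s\ge3$. Our theorems assume neither.

## 3 Theory

We first define the estimator and compute its mean. We then show that it is nearly unbiased for lists of length close to $p^{-1/r}$, and deduce the main theorem. The two lemmas of this section hold for every $E\subseteq\Omega$.

### 3.1 Estimating a probability by recombination

Fix $r\ge2$. A *cut vector* is an integer sequence $0=t_0\le t_1\le\dots\le t_r=n$. There are $J=\binom{n+r-1}{r-1}$ of these. An ordering $\tau$ of $[n]$ and a cut vector define a *split* into possibly empty blocks

$$B_j=\{\tau(t):t_{j-1}<t\le t_j\},\qquad j=1,\dots,r.$$

Given a split, we define the *fibre* $F(w)$ of $w\in\Omega$. In the independent scheme it is all of $\Omega$. In the permutation scheme it consists of the $v$ with $v(B_j)=w(B_j)$, as sets, for every $j$. The fibres partition $\Omega$. Each is a product $F_1\times\dots\times F_r$, where $F_j$ is the set of possible restrictions to $B_j$.

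A *trial from $w$*, with list length $M$, runs as follows.

1. Draw $\tau$ and the cut vector independently and uniformly.
2. For each $j$, form a list of $M$ elements of $F_j$. The first is the restriction of $w$ to $B_j$. The others are independent and uniform.
3. Each *cell* $(l_1,\dots,l_r)\in[M]^r$ selects one entry from each list, and so has a value in $\Omega$. Call the cell a *hit* if its value lies in $E$.

The trial *succeeds* if exactly one cell is a hit. For $w\in E$, let $h(w)$ be the probability that a trial from $w$ succeeds.

Fix an integer $V\ge1$. To generate the estimator $Y$, run one trial from a uniform element of $\Omega$. If it fails, put $Y=0$. Otherwise let $w$ be the value of the unique hit. Run fresh trials from $w$ until one succeeds or $V$ have been made, and let $Y$ be the number of fresh trials.

**Lemma 1** *We have $0\le Y\le V$ and*

$$\mathbf E Y=M^r\sum_{w\in E}\mu(w)\big(1-(1-h(w))^V\big).\tag{3}$$

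**Proof** In the first trial, given the split and the fibre, all list entries are independent and uniform. The cells therefore play symmetric roles. For $w\in E$, the cell $(1,\dots,1)$ has value $w$ and is the only hit with probability $\mu(w)h(w)$. Hence the first trial succeeds with value $w$ with probability $M^r\mu(w)h(w)$. Given this event, $Y$ has mean $\sum_{i=0}^{V-1}(1-h(w))^i$. Multiplying and summing over $w$ gives (3). ∎

Thus $Y/M^r$ is nearly unbiased for $p$ as soon as $h$ is much larger than $1/V$ on most of $E$. Different points of $E$ may owe their success probability to different splits.

### 3.2 The exponent of calibration

**Theorem 1** *For every fixed $s\ge1$, and for each of the two resampling schemes, statistics of the form (1) satisfy*

$$c_s=\kappa_s .$$

*In particular, $c_1=0$ and $c_2\le\omega/3<0.791$.*

The main step is a lower bound on $h$. Fix an integer $q>r$ and $\varepsilon\in(0,1)$, and put

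$$\beta=\frac1r-\frac1q,\qquad D=(n+1)^{r^q},\qquad \Gamma=\frac{2^{r+3}J}{\varepsilon},\qquad \Lambda=2^{r+1}nD\,\Gamma^3 .$$

For fixed $r$ and $q$, the last three quantities are polynomially bounded in $n/\varepsilon$.

**Lemma 2** *Let $E\subseteq\Omega$ have measure $p>0$, and let $\nu=\mu(\cdot\mid E)$. If $M=1$ or $M\le p^{-\beta}/\Lambda$, then*

$$\nu\big(h\ge 1/(4J)\big)\ge1-\varepsilon/2 .$$

**Proof** If $M=1$ then $h=1$, so assume $M\le p^{-\beta}/\Lambda$.

For a split and a set $I\subseteq[r]$, let $f_I(w)$ be the conditional probability of $E$, given the fibre $F(w)$ and the restrictions of $w$ to the blocks $B_j$, $j\in I$. In a trial from $w\in E$ with this split, the cell $(1,\dots,1)$ is a hit. Group the other cells by the set $I=\{j:l_j=1\}$. The expected number of further hits is then

$$\sum_{I\ne[r]}(M-1)^{r-|I|}f_I(w).\tag{4}$$

We will find splits for which (4) is at most $1/2$.

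Write $g_j=f_{\{1,\dots,j\}}$, with $g_0=f_\emptyset$. Let $x_t(w)$ be the conditional probability of $E$ given only the coordinates $w_{\tau(1)},\dots,w_{\tau(t)}$. All these functions are positive on $E$.

*Step 1: reducing $f_I$ to consecutive ratios.* For every fixed split and every $I$,

$$\mathbf E_\nu\Big[f_I\prod_{j\notin I}\frac{g_j}{g_{j-1}}\Big]\le1.\tag{5}$$

This is a pointwise analogue of the chain rule argument for Shearer's inequality. To prove it, note that $g_{j-1}=0$ implies $g_j=0$, and set $0/0=0$. Dropping the indicator of $E$ bounds $p$ times the left side by the $\mu$-expectation of the same expression.

Condition on the fibre, so that the blocks become independent. Integrate out the blocks $j\notin I$ in decreasing order of $j$. When block $j$ is reached, the only remaining factor that depends on it is $g_j/g_{j-1}$, whose average is at most one. What is left is $\mathbf E_\mu f_I=p$. This proves (5).

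*Step 2: comparing $g_j$ with $x_{t_j}$.* The function $x_{t_j}$ is determined by the information that defines $g_j$. Conditioning on that information gives

$$\mathbf E_\nu\big[x_{t_j}/g_j\big]=p^{-1}\,\mathbf E_\mu\big[x_{t_j}\mathbf 1\{g_j>0\}\big]\le1,\qquad 1\le j\le r.\tag{6}$$

In the other direction, for each $w\in E$ and each cut vector,

$$\mathbf E_\tau\big[g_j(w)\big/x_{t_j}(w)^{1-1/q}\big]\le D,\qquad 0\le j<r.\tag{7}$$

In the independent scheme this is immediate, because $g_j=x_{t_j}\le1$. For permutations it is proved in Appendix A.

*Step 3: all cut vectors at once.* Call $(w,\tau)$ *good* if, for every cut vector,

$$f_I\le\Gamma\prod_{j\notin I}\frac{g_{j-1}}{g_j},\qquad g_j\ge\frac{x_{t_j}}{\Gamma},\qquad g_{j-1}\le\Gamma D\,x_{t_{j-1}}^{1-1/q}\tag{8}$$

hold at $w$ for all $I\subseteq[r]$ and $1\le j\le r$. There are at most $J(2^r+2r)\le 2^{r+1}J$ conditions.

Draw $w$ from $\nu$ and $\tau$ uniformly, independently. By (5)–(7) and Markov's inequality, each condition fails with probability at most $1/\Gamma$. The pair is therefore good with probability at least $1-\varepsilon/4$. By Markov's inequality again, for all $w$ outside a set of $\nu$-measure at most $\varepsilon/2$, at least half of the orderings are good.

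*Step 4: choosing the cuts.* Fix a good pair. We have $x_0=p$ and $x_n=1$. Also $x_t\le nx_{t-1}$, since $x_{t-1}$ is the average of at most $n$ nonnegative numbers, one of which is $x_t$.

For $0\le j<r$, let $t_j$ be the first $t$ with $x_t\ge p^{1-j/r}$, and let $t_r=n$. This is a cut vector, and

$$p^{1-j/r}\le x_{t_j}\le n\,p^{1-j/r},\qquad 0\le j\le r.$$

The choice depends on $w$, which is permitted because (8) holds for all cut vectors. Using $x_{t_{j-1}}\ge p$, we obtain

$$M\,\frac{g_{j-1}}{g_j}\le M\,\Gamma^2D\,p^{-1/q}\,\frac{x_{t_{j-1}}}{x_{t_j}}\le M\,\Gamma^2Dn\,p^{\beta}\le\frac1{2^{r+1}\Gamma}.$$

By the first inequality in (8), every term of (4) is at most $2^{-r-1}$. Their sum is at most $1/2$, so the trial succeeds with this split with probability at least $1/2$.

For a point $w$ outside the exceptional set, a trial draws a good ordering with probability at least $1/2$. It then draws the cut vector just constructed with probability $1/J$. Hence $h(w)\ge1/(4J)$. ∎

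**Proof of Theorem 1** We begin with $c_s\le\kappa_s$. Take a clique algorithm with parameters $r$ and $\gamma$ as in Section 2, and fix $q>r$. It suffices to treat $\varepsilon\le1/16$ and to obtain (2) with $16\varepsilon$ in place of $\varepsilon$. Put $V=\lceil4J\log(2/\varepsilon)\rceil$.

*Estimation given an upper bound.* Suppose we know a number $\bar p\in(0,1]$ with $p\le\bar p$. Take

$$M=\max\big(1,\lfloor\bar p^{-\beta}/\Lambda\rfloor\big).$$

If $p>0$, Lemmas 1 and 2 give

$$(1-\varepsilon)p\le\mathbf E[Y/M^r]\le p,\qquad \operatorname{var}(Y/M^r)\le Vp/M^r.$$

These bounds also hold if $p=0$, when $Y=0$. Average $N_0=\lceil 8V/(\varepsilon^2\bar pM^r)\rceil$ independent copies of $Y/M^r$. By Chebyshev's inequality, the average is within $2\varepsilon\bar p$ of $p$ with probability at least $7/8$. Since $M\ge\bar p^{-\beta}/(2\Lambda)$,

$$N_0\le1+8V\varepsilon^{-2}(2\Lambda)^r\,\bar p^{-r/q}.\tag{9}$$

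*Finding the scale of $p$.* Start with $\bar p=1$. At each stage, let $\hat p$ be the median of $O(\log(2/\alpha))$ such averages. Return $\hat p$ if $\hat p\ge\bar p/4$ or $\bar p\le\alpha$. Otherwise halve $\bar p$ and continue.

Suppose $|\hat p-p|\le2\varepsilon\bar p$ at some stage. If the algorithm continues, then $p<3\bar p/8$, so the halved value is still an upper bound. If it stops, then $\bar p\le8p$ or $\bar p\le\alpha$, and the error is at most $16\varepsilon\max(p,\alpha)$. There are $O(\log(2/\alpha))$ stages. With a large enough constant in the size of the medians, all stages are accurate with probability at least $9/10$.

At every stage $\bar p>\alpha/2$, so $M\le(2/\alpha)^{1/r}$. By (9), the total number of trials is at most

$$\alpha^{-r/q}\log^2(2/\alpha)\,(n/\varepsilon)^{O(1)}.$$

*Carrying out a trial.* Each term of (1) involves at most $s$ blocks. Assign it to an $s$-element set $I\subseteq[r]$ containing those blocks. The statistic at a cell is then

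$$\sum_{|I|=s}T_I\big((l_j)_{j\in I}\big),$$

where each $T_I$ is a table of $M^s$ integers of magnitude at most $n^sW$. The lists and tables take time $M^sn^{O(1)}$ to construct.

Enumerate the integer families $(y_I)$ with $|y_I|\le n^sW$ and $\sum_Iy_I\in R$. There are at most $(2n^sW+1)^{\binom rs}$ of them. For each family, form the hypergraph whose vertices are the list entries, and in which $(l_j)_{j\in I}$ is an edge when $T_I$ takes the value $y_I$ there. A cell is a hit exactly when it is a clique in one of these hypergraphs.

We can therefore decide whether any product of sublists contains a hit. Repeatedly halving the lists finds a hit, if there is one, in $O(r\log(2M))$ decisions. A further $r$ decisions determine whether it is unique, by deleting each of its $r$ entries in turn.

Repeat every call to the clique algorithm logarithmically many times, so that all answers are correct with probability at least $9/10$. Since $\gamma r\ge s$, the total time is

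$$\alpha^{-\gamma-r/q}\,\log^{O(1)}(2/\alpha)\,(nW/\varepsilon)^{O(1)}.$$

As $q$ is arbitrary, $c_s\le\gamma$. Hence $c_s\le\kappa_s$.

*The reverse inequality.* There is nothing to prove for $s=1$. For $s\ge2$, take an algorithm with exponent $c$ and constant $b$, where we may assume $b\ge2s$.

Given a clique instance, identify its $n=rM$ vertices with $[n]$. Let $T(w)$ count the $s$-sets $I\subseteq[r]$ for which $\{w_i:i\in I\}$ is an edge. This has the form (1) with $W=1$. Take $R=\{\binom rs\}$, and take $d=n$ in the independent scheme.

If there is no clique, then $p=0$. Otherwise $p\ge n^{-r}$. Running the algorithm with $\alpha=n^{-r}$ and $\varepsilon=1/4$ separates these cases in time $O(M^{cr+b})$. Thus $\kappa_s\le c+b/r$ for all $r>s$, and so $\kappa_s\le c$. ∎

### 3.3 Discussion

Theorem 1 ranks statistics by their order. Those of order one can be calibrated with an arbitrarily small exponent. Those of order two can be calibrated with any exponent above $\omega/3$, which is optimal under the clique hypothesis. From order three onward, plain resampling has the optimal exponent under the hyperclique hypothesis.

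The polynomial factor is large, and for the permutation scheme its degree grows with $q$. We do not claim a speedup at the levels used in current practice.

In the independent scheme $g_j=x_{t_j}$, so the proof works with $D=1$ and with $1/q$ replaced by zero. The degree then depends only on $r$ and $s$. Two-sample permutation tests reduce to this case. Draw $w$ uniformly from $[n]^n$, and add to the event the requirement that exactly $m$ coordinates satisfy $w_i\le m$. This requirement has a known probability, at least $1/(n+1)$, and conditionally on it the first sample is a uniform $m$-subset. With $r=3$, Strassen's algorithm already gives an exponent below $0.936$.

## 4 Applications to kernel tests

**Bounded real kernels:** The running time in Theorem 1 is polynomial in $W$, so real kernel values must be rounded. This has no effect on validity.

**Corollary 1** *Let $|k|\le1$, let $\alpha,\Delta\in(0,1)$, and let $\varepsilon\in(0,1/3)$. There is a randomized two-sample test that, given the Gram matrix, runs in time $\alpha^{-0.791}(n/(\varepsilon\Delta))^{O(1)}$ and has the following properties.*

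1. *Its Type I error is at most $\alpha$, for i.i.d. samples of any sizes from any common distribution.*
2. *It rejects with probability at least $1-\varepsilon\alpha$ on every data set for which*

$$\mu\big(\mathrm{MMD}_b^2(w)\ge\mathrm{MMD}_b^2(\mathrm{id})-\Delta\big)\le(1-3\varepsilon)\alpha .$$

**Proof** Round each kernel value to the nearest multiple of $1/\lceil4/\Delta\rceil$. Since $\|u\|_1=2$, every permuted statistic changes by at most $\Delta/2$. Let $p'$ be the p-value of the rounded statistic, which is valid by exchangeability. Use Theorem 1 to estimate it within $\varepsilon\max(p',\alpha)$, with failure probability at most $\varepsilon\alpha$. Reject if $\hat p\le(1-2\varepsilon)\alpha$.

When the estimate is accurate, rejection implies $p'\le(1-\varepsilon)\alpha$. The Type I error is therefore at most $(1-\varepsilon)\alpha+\varepsilon\alpha=\alpha$. Under the condition in the second claim, $p'\le(1-3\varepsilon)\alpha$, and an accurate estimate leads to rejection. ∎

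**Gaussian kernels:** Positive definiteness does not lower the exponent. Call an integer matrix *Gaussian* if it is a positive multiple of the Gram matrix of $\exp(-\|z-z'\|^2)$ at some points of a Euclidean space, of any dimension.

**Theorem 2**

*(i) For integer Gram matrices and unrestricted sample sizes, the infimum of the exponents for the permutation p-value of $\mathrm{MMD}_b^2$ is $\kappa_2$. The same holds for $\mathrm{HSIC}_b$. Both statements remain true when the matrices are required to be Gaussian.*

*(ii) Suppose an algorithm with exponent $c$ estimates $\mu(\mathrm{MMD}_b^2\ge t)$ for Gaussian matrices, equal sample sizes and any given threshold $t$. Then Max-Cut on $N$ vertices has a bounded-error algorithm with running time $2^{cN}N^{O(1)}$.*

**Proof** Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and entries in $\{-1,0,1\}$. Set

$$K=\tfrac12(I+\mathbf 1\mathbf 1^\top)+\frac{A}{8n}.$$

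We first check that the integer matrix $8nK$ is Gaussian. The matrix $C_{ij}=\log(1+A_{ij}/(4n))$ has entries of magnitude at most $1/(2n)$, so $\|C\|\le1/2<\log2$. Hence $((\log2)I+C)/2$ is the matrix of inner products of some points $z_1,\dots,z_n$. For $i\ne j$ they satisfy $\|z_i-z_j\|^2=\log2-C_{ij}=-\log K_{ij}$, as required.

Since $\mathbf 1^\top u=0$ and $\|u\|_2$ does not depend on $w$, the statistic $\mathrm{MMD}_b^2(w)$ is an increasing affine function of $u^\top Au$.

(i) The upper bound is Theorem 1. For the lower bound, let $G$ be a graph on $N$ vertices with $Z$ cliques of size $r\ge3$. Add a disjoint $r$-clique, and let $A_0$ be the resulting adjacency matrix. Take

$$A=\begin{pmatrix}A_0&-A_0\\-A_0&A_0\end{pmatrix},\qquad n=2(N+r),\qquad m=r.$$

Let $S=\{i:w_i\le m\}$. Because $A\mathbf 1=0$, the quantity $u^\top Au$ is a positive multiple of $\mathbf 1_S^\top A\mathbf 1_S$. The latter is at most $r(r-1)$, with equality exactly when $S$ is a clique within one of the two copies.

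Number the points so that the observed first sample is a copy of the added clique. The p-value is then

$$p=2(1+Z)\Big/\binom nr .$$

With $\alpha=2/\binom nr$ and $\varepsilon=1/4$, an estimate satisfying (2) decides whether $Z=0$. An algorithm with exponent $c$ does so in time $O(N^{cr+b'})$, where $b'$ does not depend on $r$. Letting $r\to\infty$ gives $\kappa_2\le c$.

For HSIC, let $L_{ij}$ be $1$ within each sample and $1/2$ between the samples. Then $2L$ is Gaussian, and $n^2\,\mathrm{HSIC}_b(w)=\mathbf 1_S^\top HKH\mathbf 1_S$. This is a positive multiple of $\mathrm{MMD}_b^2(w)$, so the same reduction applies.

(ii) Given a graph on $N\ge2$ vertices, add isolated vertices until there are $n=2N^2$, and take $m=N^2$. Let $A$ be minus the adjacency matrix. Then $u^\top Au$ is an increasing affine function of the size of the cut defined by $S$. Every labelling of the original vertices has probability at least

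$$\Big(\frac{m-N}{2m}\Big)^N=2^{-N}(1-1/N)^N\ge2^{-N-2}.$$

The probability of a cut of at least a given size is thus either zero or at least $2^{-N-2}$. Take $\alpha=2^{-N-2}$ and $\varepsilon=1/4$, and try every cut size, with the failure probability reduced by repetition. ∎

The hard instances in (i) have one sample of fixed size. For equal sample sizes, (ii) shows that an exponent below $\omega/3$ would improve on the $2^{(\omega/3+o(1))N}$ algorithm of [21].

**Kernels of fixed rank:** Suppose $K_{ij}=\langle\phi_i,\phi_j\rangle$ and $L_{ij}=\langle\psi_i,\psi_j\rangle$, for given feature vectors of fixed dimension with integer entries bounded by $W$. Then

$$n^4\,\mathrm{HSIC}_b(w)=\Big\|\sum_i\Big(n\phi_i-\sum_j\phi_j\Big)\psi_{w_i}^\top\Big\|_F^2 .$$

This is a function of a fixed number of statistics of order one. By the encoding in Section 2 and Theorem 1, its p-value can be estimated with any positive exponent.

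## 5 Conclusion

We have shown that the permutation p-values of kernel tests can be estimated, on every data set and to inverse polynomial precision in the kernel, at a cost sublinear in $1/\alpha$. With unrestricted sample sizes the best exponent is exactly that of clique detection, so progress on either problem transfers to the other.

Three questions remain open. The first is whether the polynomial factor can be made small enough for practical use. The second is the exact exponent for equal sample sizes, which we have placed between those of Max-Cut and clique detection. The third is whether a valid test can match the power of the permutation test more cheaply without estimating its p-value, since our lower bounds concern only the estimation problem.

## A Proof of the comparison for permutations

In the permutation scheme, conditioning on the fibre reveals the image of every block. We show that, for randomly placed blocks, this increases the probability of an event by at most a small power and a polynomial factor on average.

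**Lemma 3** *Let $U$ be a set of $n'\le n$ points, and let $\mathcal A$ be a set of permutations of $U$ with $|\mathcal A|=x\,n'!$. Choose uniformly an ordered partition of $U$ into at most $r$ blocks of prescribed sizes. Let $\mathcal G$ be the group of permutations that preserve every block. For every integer $q\ge2$,*

$$\mathbf E\,\frac{|\mathcal A\cap\mathcal G|}{|\mathcal G|}\le(n+1)^{r^q}x^{1-1/q}.$$

**Proof** The order $|\mathcal G|$ depends only on the block sizes, and there are $n'!/|\mathcal G|$ possible partitions. Let $\chi(\rho)$ be the number of them whose blocks are all preserved by $\rho$. Then $\mathbf P(\rho\in\mathcal G)=\chi(\rho)|\mathcal G|/n'!$.

A preserved block is a union of cycles of $\rho$. Hence $\chi(\rho)\le r^{\operatorname{cyc}(\rho)}$, where $\operatorname{cyc}(\rho)$ is the number of cycles. By Hölder's inequality,

$$\mathbf E\,\frac{|\mathcal A\cap\mathcal G|}{|\mathcal G|}=\frac1{n'!}\sum_{\rho\in\mathcal A}\chi(\rho)\le x^{1-1/q}\Big(\frac1{n'!}\sum_\rho r^{\,q\operatorname{cyc}(\rho)}\Big)^{1/q}.$$

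The cycle generating function is $\sum_\rho y^{\operatorname{cyc}(\rho)}=y(y+1)\cdots(y+n'-1)$. At $y=r^q$, the expression in parentheses therefore equals $\binom{n'+y-1}{y-1}$, which is at most $(n+1)^{y}$. ∎

To deduce (7), fix $w\in E$ and the cut vector, and condition on $\tau(1),\dots,\tau(t_j)$. Let $U$ be the set of remaining positions. The permutations that agree with $w$ outside $U$ are the $w\circ\rho$, where $\rho$ permutes $U$. Take $\mathcal A=\{\rho:w\circ\rho\in E\}$, so that $x=x_{t_j}(w)$.

The blocks $B_{j+1},\dots,B_r$ form a uniform ordered partition of $U$ with prescribed sizes. Moreover, $w\circ\rho\in F(w)$ exactly when $\rho\in\mathcal G$. Hence $g_j(w)=|\mathcal A\cap\mathcal G|/|\mathcal G|$. Apply Lemma 3, divide by $x^{1-1/q}$, and average over the conditioning to obtain (7).
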